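\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ZZ}{\mathcal{Z}^{\mathbb{Z}_-}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cc}{c_{\mathrm{cont}}}
\newcommand{\cl}{c_{\mathrm{Lip}}}
\newcommand{\cd}{c_{\mathrm{diff}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{\textbf{Dimension increase in recurrent networks by canonicalization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
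\maketitle

\begin{abstract}
Canonicalization removes the unreachable states of a recurrent network and merges the indistinguishable ones, and it has been proposed as a dimension reduction tool. We determine its worst-case cost for systems with inputs in a compact interval, scalar outputs, and the echo state property on a compact semialgebraic set. For every non-polynomial $C^1$ activation there is an echo state network with a linear readout and at most six neurons (four for $\tanh$) whose filter has no differentiable canonical realization in any finite dimension. For the ReLU activation, four neurons exclude even locally Lipschitz ones. Polynomial systems, in contrast, always have a finite-dimensional rational canonical realization without poles on its state space, although the dimension may have to be exponential in the number of neurons. If only continuity is required, every Lipschitz system in $\R^N$ has a canonical realization in $\R^{2N+1}$, and for every $N$ some polynomial contraction needs all $2N+1$ coordinates. Finally, a $C^\infty$ system in $\R^3$ can lack a finite-dimensional locally Lipschitz canonical realization and, for each $0<\alpha<1$, an $\alpha$-H\"older system in $\R^2$ can lack a finite-dimensional continuous one.
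\end{abstract}

\bigskip

\textbf{Key Words:} recurrent neural network, echo state network, state-space system, canonicalization, observability, embedding dimension, echo state property.

\section{Introduction}

A recurrent network is a state-space system, and many different systems produce the same input/output behavior. This redundancy matters in reservoir computing \cite{Jaeger, GOuniv}, where large state spaces are routine. Systems theory removes it by discarding the states that no input produces and identifying those that no future input can tell apart. The outcome is a {\bfi canonical realization}.

Grigoryeva and Ortega \cite{GO} developed this procedure for filters with semi-infinite inputs and proposed it for dimension reduction. Their general theorems are set-theoretic. For linear systems they show that the result is again linear and of no larger dimension. They indicate that the dimension does not grow in general, whenever it is defined \cite[Section 3]{GO}, and they leave open the geometry and the dimension of nonlinear canonical state spaces \cite[Section 6]{GO}.

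Good behavior is known under additional structure. Canonical state spaces are manifolds for complete analytic systems in continuous time \cite{Sussmann}, and there is a parallel theory for invertible systems in discrete time \cite{Jakubczyk}. Rojas and Wachel \cite{RW} treat the dimension at locally observable points. Albertini and Sontag \cite{AS} characterize observability for networks with non-degenerate input weights. For state-affine systems, minimal realizations inherit stability \cite{PORD}, and Dar\'oczy, Ortega, Petreczky, and Rossmannek \cite{DOPR} have recently shown that contractive echo state networks have observable state-affine realizations, in general infinite-dimensional. This leaves open whether finitely many smooth {\it nonlinear} state variables would always suffice.

The closest negative results are due to Sontag and Rouchaleau \cite{SR, SontagBook}. The observation algebra of a polynomial system need not be finitely generated, so its canonical realization in the algebraic sense can leave the polynomial class. That theory imposes no forgetting hypothesis. Sontag \cite{Sontag2r} also proved that $2N+1$ generic experiments separate all distinguishable members of an $N$-parameter analytic family, and that this number is sharp (see \cite{APSS, Carstea} for recent developments). His lower bound concerns the selection of experiments, whereas a realization may use any coordinates. Likewise, an example of Borisevich \cite{Borisevich} gives a smooth continuous-time system with no Lipschitz description in the particular coordinates given by the derivatives of the output.

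The goal of this paper is {\it to prove lower bounds that hold for every choice of state variables, and to show that they mark the exact limits of canonicalization}. We work with inputs in $[-1,1]$, scalar outputs, and systems that have the echo state property on a compact semialgebraic set, such as a box. There are three main results.
\begin{itemize}
\item A {\bfi dichotomy for echo state networks} (Theorem \ref{networks} and Corollary \ref{dichotomy}). The filter of the network
\begin{equation}\label{tanh}
\begin{gathered}
p_t=\tanh z_t,\qquad q_t=\tanh p_{t-1},\\
x_t=\tanh(z_t+q_{t-1}+p_{t-1}),\qquad \widetilde x_t=\tanh(z_t+q_{t-1}),\qquad y_t=x_t-\widetilde x_t,
\end{gathered}
\end{equation}
has no finite-dimensional differentiable canonical realization. Hence every differentiable recurrent architecture that computes it, of any size, has distinct reachable states that are indistinguishable. Such an example exists for a $C^1$ activation if and only if the activation is not a polynomial. The positive half of this statement is Theorem \ref{polynomial}, which shows that in our setting the phenomenon in \cite{SR, SontagBook} never prevents the smooth canonicalization of a polynomial system.
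\item A {\bfi Dimension Doubling Theorem} (Theorem \ref{doubling}). The number of state variables needed by a continuous canonical realization of a Lipschitz system in $\R^N$ is, in the worst case, exactly $2N+1$. It is attained by a polynomial contraction.
\item Two {\bfi regularity thresholds} (Theorems \ref{smooth} and \ref{holder}). Analytic systems have finite-dimensional Lipschitz canonical realizations, but $C^\infty$ systems need not. Systems that are H\"older with every exponent below one have finite-dimensional continuous canonical realizations, but no single such exponent is enough.
\end{itemize}

Section \ref{setup} contains the definitions and the obstructions that we use. The upper bounds are in Section \ref{upper} and the examples in Sections \ref{esn} and \ref{sharp}. Corollary \ref{table} collects the resulting worst-case dimensions in a table that is complete for $N\geq3$. Section \ref{conclusions} lists some open questions.

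\section{Canonical dimensions of systems with semi-infinite inputs}\label{setup}

Let $\Z:=[-1,1]$ and $\mathbb{Z}_-:=\{\ldots,-1,0\}$. A {\bfi system in $\R^N$} consists of a nonempty set $\X\subset\R^N$, a state map $F:\X\times\Z\to\X$, and a readout $h:\X\to\R$, which determine the equations
\[
x_t=F(x_{t-1},z_t),\qquad y_t=h(x_t).
\]
All our systems have the {\bfi echo state property}: for each $\bz\in\ZZ$ the state equation has exactly one solution in $\X^{\mathbb{Z}_-}$. We write $H^F(\bz)$ for its value at time zero and say that the system {\bfi realizes} the functional $H:=h\circ H^F$. The set of {\bfi reachable states} is $\X_R:=H^F(\ZZ)$.

A {\bfi word} is a finite, possibly empty, sequence $w=(w_1,\ldots,w_n)$ in $\Z$. Its length is $|w|$, and juxtaposition denotes concatenation. We set $F_w:=F(\cdot,w_n)\circ\cdots\circ F(\cdot,w_1)$ and $h_w:=h\circ F_w$, so that
\[
H^F(\bz w)=F_w(H^F(\bz))\qquad\text{and}\qquad h_{vw}=h_w\circ F_v.
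\]
Two inputs are {\bfi Nerode equivalent}, written $\bz\sim\bz'$, if $H(\bz w)=H(\bz'w)$ for all words $w$. Two states are {\bfi indistinguishable} if all the functions $h_w$ agree on them. Inputs that lead to the same state are always equivalent. As in \cite{GO}, the system is {\bfi observable} if the converse holds, and {\bfi canonical} if in addition $\X=\X_R$.

\paragraph{Regularity.} A system is continuous, (locally) Lipschitz, or $\alpha$-H\"older if $F$ and $h$ are so, jointly in their arguments. It is differentiable, $C^\infty$, analytic, or polynomial if $F$ and $h$ extend to maps of that type on open neighborhoods of their domains.

\begin{definition}
The {\bfi canonical dimensions} $\cc(H)$, $\cl(H)$, and $\cd(H)$ are the smallest integers $M$ such that $H$ has a canonical realization in $\R^M$ that is, respectively, continuous, locally Lipschitz, and differentiable. They equal $\infty$ if there is no such $M$.
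\end{definition}

Clearly $\cc\leq\min\{\cl,\cd\}$. The state space in this definition is an arbitrary subset of $\R^M$, and no contractivity is required. Replacing ``canonical'' by ``observable'' gives the same numbers, because one can restrict to $\X_R$.

\paragraph{Compact systems.} The systems to be canonicalized will be {\bfi compact}, by which we mean that they are continuous and that $\X$ is compact and semialgebraic. The set of pairs formed by an input and its solution is then a compact graph, so $H^F$ is continuous in the product topology. This is the fading memory property (see \cite{OR}). The next lemma is a topological version of \cite[Theorem 3.4]{GO}.

\begin{lemma}\label{quotient}
Let $(\X,F,h)$ be a compact system. Let $\Phi:\X_R\to\R^M$ be a continuous map such that $\Phi(x)=\Phi(x')$ exactly when $x$ and $x'$ are indistinguishable. Then
\[
\overline F(\Phi(x),z):=\Phi(F(x,z)),\qquad \overline h(\Phi(x)):=h(x)
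\]
define a continuous canonical realization of $H$ on $\Phi(\X_R)$.
\end{lemma}

\noindent\textbf{Proof.\ \ }The maps are well defined because $h_w(F(x,z))=h_{zw}(x)$. They are continuous because continuous surjections between compact metric spaces are quotient maps. The image under $\Phi$ of a solution is a solution. Conversely, let $(\xi_t)$ solve the new equation for the input $\bz$, and write $\xi_{-n}=\Phi(H^F(\bz^n))$ with $\bz^n\in\ZZ$. Then
\[
\xi_0=\Phi\big(H^F(\bz^nz_{-n+1}\cdots z_0)\big)\longrightarrow\Phi(H^F(\bz))\qquad\text{as }n\to\infty,
\]
and the same argument determines every $\xi_t$. Hence the echo state property holds with $H^{\overline F}=\Phi\circ H^F$, which shows that the system realizes $H$ and is canonical. \quad$\blacksquare$

\paragraph{Three obstructions.} We identify a word $v$ with the input $\mathbf 0v$, which gives a meaning to $H(v)$ and to $v\sim v'$. We also write $x^\circ:=H^F(\mathbf 0)$.

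\begin{lemma}\label{obstructions}
Let $(\X,F,h)$ be an observable realization of $H$ in $\R^M$ and let $\xi(v):=F_v(x^\circ)$.
\begin{description}
\item[(i)] Suppose that the system is continuous. Let $K\subset\Z^n$ be compact and let $\pi:K\to Y$ be a continuous surjection onto a metric space such that $\pi(v)=\pi(v')$ exactly when $v\sim v'$. Then $Y$ embeds topologically in $\R^M$.
\item[(ii)] Suppose that the system is locally Lipschitz. For every $n$ there is $L\geq1$ such that, for all $v,v'\in\Z^n$,
\[
L^{-1}\max_{u\in\Z}|H(vu)-H(v'u)|\leq|\xi(v)-\xi(v')|\leq L|v-v'|.
\]
\item[(iii)] Suppose that the system is differentiable. Let $(v_r)_{r\in J}$ be a family of words such that the words $v_r0$ are all equivalent. Then the functions $w\mapsto\partial_sH(v_rsw)|_{s=0}$, $r\in J$, span a space of dimension at most $M$.
\end{description}
\end{lemma}

\noindent\textbf{Proof.\ \ }By observability, $\xi(v)=\xi(v')$ exactly when $v\sim v'$. In {\bf (i)}, the continuous map $\xi|_K$ therefore induces a continuous injection of the compact space $Y$ into $\R^M$. Part {\bf (ii)} holds because the locally Lipschitz maps $\xi$ and $h\circ F$ are Lipschitz on the compact sets $\Z^n$ and $\xi(\Z^n)\times\Z$. In {\bf (iii)}, the state $\xi_*:=\xi(v_r0)$ does not depend on $r$, and
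\[
\partial_sH(v_rsw)|_{s=0}=\nabla h_w(\xi_*)\cdot\partial_zF(\xi(v_r),0).
\]
This is a linear combination of the $M$ functions $w\mapsto\partial_ih_w(\xi_*)$. \quad$\blacksquare$

\medskip

We use part {\bf (ii)} together with the usual volume estimate: if $n$ points in a ball of radius $R$ in $\R^M$ have mutual distances at least $\delta$, then
\begin{equation}\label{packing}
n\leq(1+2R/\delta)^M.
\end{equation}

\section{Regular Canonicalization Theorems}\label{upper}

We begin with the bounds that the later examples show to be optimal. The first two follow from classical embedding techniques. The Noetherian step in part {\bf (ii)} is of the kind used in \cite{Carstea}, and the projection step is the one used for semialgebraic sets in \cite{BFJ}.

\begin{proposition}[Canonicalization in dimension $2N+1$]\label{embedding}
Let $H$ be realized by a compact system in $\R^N$.
\begin{description}
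\item[(i)] If the system is $\alpha$-H\"older for every $\alpha<1$, in particular if it is Lipschitz, then $\cc(H)\leq2N+1$.
\item[(ii)] If the system is analytic, then $\cl(H)\leq2N+1$.
\end{description}
\end{proposition}

\noindent\textbf{Proof.\ \ (i)} Take a sequence of words $w^1,w^2,\ldots$ that is dense in every $\Z^n$, $n\geq0$. Each $h_{w^j}$ is H\"older with every exponent below one. Choose $c_j>0$ so that the supremum norm and the $\frac{j}{j+1}$-H\"older constant of $c_jh_{w^j}$ are at most $2^{-j}$. The map $\Theta:=(c_jh_{w^j})_j:\X_R\to\ell^2$ identifies exactly the indistinguishable states and is $\alpha$-H\"older for every $\alpha<1$. Its image therefore has Hausdorff dimension at most $N$. The covering dimension is at most the Hausdorff dimension, and a compact metric space of covering dimension at most $N$ embeds in $\R^{2N+1}$ \cite[Chapters V and VII]{HW}. Lemma \ref{quotient} completes the proof.

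\step{(ii)} The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian \cite{Frisch}. Hence the ideal generated along $\X\times\X$ by all the functions $h_w(x)-h_w(x')$ is generated by finitely many of them. Let $w^1,\ldots,w^m$ be the corresponding words and put $\Theta:=(h_{w^1},\ldots,h_{w^m})$. For every word $w$ there is then $C_w$ such that
\begin{equation}\label{ideal}
|h_w(x)-h_w(x')|\leq C_w|\Theta(x)-\Theta(x')|,\qquad x,x'\in\X.
\end{equation}
In particular, $\Theta$ identifies exactly the indistinguishable states.

We claim that $C_{zw^i}$ can be chosen independently of $z\in\Z$. Write $\Delta(x,x',z):=h_{zw^i}(x)-h_{zw^i}(x')$. If the claim fails, the semianalytic set
\[
\big\{(x,x',z,\delta)\in\X\times\X\times\Z\times[0,1]\ \big|\ |\Theta(x)-\Theta(x')|^2<\delta^2\Delta(x,x',z)^2\big\}
\]
has a limit point with $\delta=0$. By the curve selection lemma \cite{Loj}, there is an analytic arc $(x(t),x'(t),z(t),\delta(t))$ with $\delta(0)=0$ that lies in this set for small $t>0$. The function $e(t):=|\Theta(x(t))-\Theta(x'(t))|$ is positive for such $t$, since otherwise $\Delta$ would vanish by \eqref{ideal}. Thus $e(t)$ is comparable to $t^\nu$ for some integer $\nu\geq0$. By \eqref{ideal}, for every fixed $z\in\Z$ the derivatives of $t\mapsto\Delta(x(t),x'(t),z)$ of order less than $\nu$ vanish at zero. Taylor's formula then gives $\Delta(x(t),x'(t),z)=O(t^\nu)$ uniformly in $z\in\Z$. Hence $e(t)=O(\delta(t)t^\nu)=o(t^\nu)$, a contradiction.

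Next we lower $m$. The triples $(x,x',e)$, where $\Theta(x)\neq\Theta(x')$ and $e$ is a unit vector parallel to $\Theta(x)-\Theta(x')$, form a bounded semianalytic set of dimension at most $2N$. Projections and closures do not increase the dimension of bounded subanalytic sets \cite{BM}. So if $m>2N+1$, some unit vector lies outside the closure of the set of these directions $e$, and the orthogonal projection along it is bi-Lipschitz on $\Theta(\X)$. Repeating this step, we obtain an analytic map $\Phi:\X\to\R^{2N+1}$ such that $|\Phi(x)-\Phi(x')|$ is comparable to $|\Theta(x)-\Theta(x')|$.

Apply Lemma \ref{quotient} to $\Phi|_{\X_R}$. The readout $\overline h$ is Lipschitz by \eqref{ideal}. The map $\overline F$ is uniformly Lipschitz in the state by the claim, and in the input because $\Phi\circ F$ is Lipschitz. \quad$\blacksquare$

\medskip

For polynomial systems, smoothness can be retained. We use the observation algebras and fields of \cite{SontagBook}, which lead to rational state equations. The additional point is that fading memory allows us to remove their poles from the state space.

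\begin{theorem}[Canonicalization of polynomial systems]\label{polynomial}
The functional $H$ of a compact polynomial system has a finite-dimensional canonical realization with a linear readout and a state map $\overline F(\xi,z)=P(\xi,z)/Q(\xi)$, where $P$ and $Q$ are polynomial and $Q$ has no zeros on the state space. In particular, $\cd(H)<\infty$.
\end{theorem}

\noindent\textbf{Proof.\ \ }Let $\mathcal P$ be the algebra of the restrictions of polynomials to $\X_R$. Let $E_n\subset\mathcal P$ be spanned by the constants and the functions $h_w$ with $|w|\leq n$. This space is finite-dimensional, since these functions have bounded degree. Let $A_n$ be the algebra generated by $E_n$, and note that $A_n\circ F_v\subset A_{n+|v|}$.

\step{(i) $\mathcal P$ is an integral domain:} The sets $R_n:=\{F_v(x^\circ)\mid v\in\Z^n\}$ increase with $n$, because $F(x^\circ,0)=x^\circ$. Their union is dense in $\X_R$, because $H^F$ is continuous. If $f,g\in\mathcal P$ are nonzero, then for large $n$ both $f(F_v(x^\circ))$ and $g(F_v(x^\circ))$ are nonzero polynomials in $v\in\Z^n$. So is their product, and hence $fg\neq0$.

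\step{(ii) There is a common denominator:} The fraction fields of the algebras $A_n$ form an increasing chain inside that of $\mathcal P$. A subextension of a finitely generated field extension is finitely generated, so the chain stabilizes. Hence there are $n$ and a nonzero $f\in A_n$ with $fE_{n+1}\subset A_n$.

\step{(iii) The denominator can be made nowhere zero:} The function $f\circ H^F$ is continuous in the product topology and is not identically zero. Hence there are $T\geq1$ and a nonempty open set $V\subset\Z^T$ such that $f(H^F(\bz v))\neq0$ for all $\bz\in\ZZ$ and $v\in V$. In other words, $f\circ F_v$ has no zeros on $\X_R$ when $v\in V$.

Put $m:=n+T$. For $e\in E_{n+1}$, the map $v\mapsto e\circ F_v$ is polynomial, so its values on $V$ and on $\Z^T$ have the same span. Therefore $E_{m+1}$ is spanned by $E_m$ and finitely many functions $e_i\circ F_{v_i}$ with $e_i\in E_{n+1}$ and $v_i\in V$. Since $(f\circ F_{v_i})(e_i\circ F_{v_i})=(fe_i)\circ F_{v_i}\in A_m$, the function $q:=\prod_if\circ F_{v_i}\in A_m$ has no zeros on $\X_R$ and satisfies $qE_{m+1}\subset A_m$.

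\step{(iv) The realization:} Let the components of $\Phi$ be a basis of $E_m$, and write $q=Q(\Phi)$. By Lagrange interpolation, the components of $\Phi(F(\cdot,z))$ are polynomials in $z$ with coefficients in $E_{m+1}$. Hence there is a polynomial map $P$ such that
\[
\Phi(F(x,z))=P(\Phi(x),z)/Q(\Phi(x)),\qquad x\in\X_R,\ z\in\Z.
\]
Moreover, $h$ is a linear function of $\Phi$. By induction on $|w|$, the value $\Phi(x)$ determines every $h_w(x)$. Conversely, $\Phi$ agrees on indistinguishable states. Lemma \ref{quotient} now applies. \quad$\blacksquare$

\section{Canonicalization of echo state networks}\label{esn}

An {\bfi echo state network} with $N$ neurons and a continuous activation $\sigma:\R\to\R$, applied componentwise, is given by
\[
F(x,z)=\sigma(Ax+Cz+\zeta),\qquad h(x)=Wx.
\]
We call it {\bfi layered} if $A$ is strictly lower triangular. A layered network has finite memory, and hence the echo state property. Choosing an interval for each neuron in turn gives an invariant box, on which it is a compact system.

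An {\bfi exponential polynomial} is a finite sum $\sum_jP_j(s)e^{\lambda_js}$ with complex polynomials $P_j$ and $\lambda_j\in\mathbb C$. A continuous function is {\bfi piecewise $C^1$} if it is $C^1$ on each closed interval of a locally finite partition of $\R$. A {\bfi corner} is a point at which its one-sided derivatives differ.

\begin{theorem}[Networks without regular canonical realizations]\label{networks}
In each of the following cases there is a layered echo state network with activation $\sigma$ whose functional $H$ has the stated property.
\begin{description}
\item[(i)] If $\sigma$ is $C^1$ and is not a polynomial, then $\cd(H)=\infty$ with at most six neurons. Four suffice if $\sigma$ is not an exponential polynomial.
\item[(ii)] If $\sigma$ is a polynomial of degree $d\geq2$ and $k\geq1$, then $\cd(H)\geq d^k$ with $2k+2$ neurons.
\item[(iii)] If $\sigma$ is piecewise $C^1$ and has a corner, then $\cl(H)=\infty$ with four neurons.
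\end{description}
\end{theorem}

One family of networks serves in all three cases. Its canonicalization collapses a curve of states to a point, while the directions transverse to that curve remain distinguishable. The algebraic prototype is the algebra $\R[s,sr,sr^2,\ldots]$ of polynomials that are constant on the line $s=0$. It is not finitely generated, which is the kind of behavior found in \cite{SR, SontagBook}.

\paragraph{The networks.} Fix a point $a$ near which $\sigma$ is $C^1$ and at which $\sigma'(a)\neq0$. Such a point exists in all the cases of the theorem. Choose $\varepsilon>0$ so that
\[
\psi(s):=\varepsilon\big(\sigma(a+s)-\sigma(a)\big)
\]
maps $\Z$ into $(-1,1)$, and put $\chi:=\psi\circ\psi$. Both $\psi$ and $\chi$ vanish at zero and are $C^1$ near zero with nonzero derivative. For $b\in\R$ and $k\geq1$, consider the network with $2k+2$ neurons
\begin{equation}\label{family}
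\begin{aligned}
p_t&=\sigma(a+z_t),\qquad q_t=\sigma\big(a+\varepsilon(p_{t-1}-\sigma(a))\big),\\
x^1_t&=\sigma\big(b+z_t+\varepsilon(q_{t-1}-\sigma(a))+\varepsilon(p_{t-1}-\sigma(a))\big),\\
\widetilde x^1_t&=\sigma\big(b+z_t+\varepsilon(q_{t-1}-\sigma(a))\big),\\
x^j_t&=\sigma(x^{j-1}_{t-1}),\qquad \widetilde x^j_t=\sigma(\widetilde x^{j-1}_{t-1}),\qquad 2\leq j\leq k,
\end{aligned}
\end{equation}
and the output $y_t=x^k_t-\widetilde x^k_t$. If $\tau$ denotes the $k$-fold iterate of $\sigma$, then
\begin{equation}\label{G}
\begin{gathered}
y_{t+k-1}=G(z_t,z_{t-1},z_{t-2}),\quad\text{where}\\
G(u,s,r):=\tau\big(b+u+\chi(r)+\psi(s)\big)-\tau\big(b+u+\chi(r)\big).
\end{gathered}
\end{equation}
The proof of the theorem needs two lemmas. The first one produces the collapsed curve.

\begin{lemma}\label{collapse}
Suppose that either {\rm(a)} $k=1$ and $\sigma$ is not affine on any neighborhood of $b$, or {\rm(b)} $\sigma$ is real-analytic and $\tau$ is not affine. Then there are a nonempty open interval $J\subset\Z$ on which $\chi$ is strictly monotone, and words $v_r\in\Z^{k+1}$ with last letter $r$, such that the words $v_r0$, $r\in J$, are all equivalent.
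\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ }Let $v=(z_{-k-1},\ldots,z_{-1})$, $z_0=0$, and $g_t:=G(z_t,z_{t-1},z_{t-2})$. The outputs from time zero onwards are the numbers $g_t$ with $t\geq1-k$. We have $g_1=0$ because $\psi(0)=0$, and $g_t$ does not involve $v$ for $t\geq2$. So it suffices to keep $g_0,\ldots,g_{1-k}$ constant while $r=z_{-1}$ varies.

(a) Let $J_0\subset\Z$ be an open interval around zero on which $\chi$ is strictly monotone. Suppose that $G(0,r,\cdot)$ is constant on $\Z$ for every $r\in J_0$. Then $\sigma(b+x+s)-\sigma(b+x)=\sigma(b+s)-\sigma(b)$ for all small $x$ and $s$. A continuous solution of this Cauchy equation is affine near $b$, which is excluded. Hence there are $r_0\in J_0$, $r_\pm\in\Z$, and $c\in\R$ with $G(0,r_0,r_-)<c<G(0,r_0,r_+)$. These inequalities persist on an open interval $J\subset J_0$ around $r_0$. For $r\in J$, the intermediate value theorem gives $r'\in\Z$ with $G(0,r,r')=c$. Take $v_r:=(r',r)$.

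(b) The Jacobian of $(g_0,\ldots,g_{1-k})$ with respect to $(z_{-2},\ldots,z_{-k-1})$ is triangular, with diagonal entries $\partial_rG(z_{-j},z_{-j-1},z_{-j-2})$, $0\leq j<k$. None of these analytic functions of $v$ vanishes identically, since
\[
\partial_s\partial_rG(0,0,r)=\psi'(0)\,\chi'(r)\,\tau''(b+\chi(r))
\]
does not. Hence there is a point of $(-1,1)^{k+1}$ at which the Jacobian is invertible and $\chi'(z_{-1})\neq0$. The implicit function theorem at that point gives $J$ and $v_r$. \quad$\blacktriangledown$

\medskip

The second lemma is a local form of the classical description of finite-dimensional translation invariant spaces \cite{AK}.

\begin{lemma}\label{translates}
Let $f:\R\to\R$ be continuous and let $I$ be a nonempty open interval. Suppose that the functions $f(x+\cdot)$, $x\in I$, span on $(-1,1)$ a space of dimension at most $M$. Then, for each $x\in I$, $f$ agrees with an exponential polynomial on $(x-1,x+1)$. If $f$ is a nonzero polynomial, then $\deg f<M$.
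\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ }The span is a finite-dimensional, hence closed, space of distributions on $(-1,1)$. Taking difference quotients in $x$, we see inductively that it contains all the distributional derivatives $f^{(j)}(x+\cdot)$. Thus $f,f',\ldots,f^{(M)}$ are linearly dependent on $(x-1,x+1)$. The distributional solutions of a nontrivial homogeneous linear differential equation with constant coefficients are exponential polynomials. For a polynomial of degree at least $M$, these $M+1$ derivatives would be independent. \quad$\blacktriangledown$

\medskip

\noindent\textbf{Proof of Theorem \ref{networks}.\ \ }Whenever Lemma \ref{collapse} applies, \eqref{G} gives
\begin{equation}\label{probe}
H(v_r\,s\,u\,0^{k-1})=G(u,s,r),\qquad r\in J,\quad s,u\in\Z,
\end{equation}
where $0^{k-1}$ is the word made of $k-1$ zeros. If $\tau$ is differentiable at $b+u+\chi(r)$, the derivative of \eqref{probe} at $s=0$ is
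\[
D_r(u):=\psi'(0)\,\tau'\big(b+\chi(r)+u\big).
\]

\step{(i) and (ii)} Suppose that Lemma \ref{collapse} applies and that $\cd(H)=M<\infty$. By Lemma \ref{obstructions}{\bf (iii)}, the functions $D_r$ span a space of dimension at most $M$. Apply Lemma \ref{translates} to $f=\tau'$ and $I=b+\chi(J)$. Since $|\chi|<1$ on $\Z$, we obtain:
\begin{equation}\label{consequence}
\tau\text{ is an exponential polynomial near }b,\text{ and }M\geq\deg\tau\text{ if }\tau\text{ is a polynomial.}
\end{equation}
If $\sigma$ is a polynomial of degree $d\geq2$, then case (b) of Lemma \ref{collapse} applies and $\deg\tau=d^k$. This proves {\bf (ii)}.

Suppose that $\sigma$ is not an exponential polynomial. By the identity theorem, there is a point $b$ near which it agrees with no exponential polynomial. With this $b$ and $k=1$, case (a) applies and \eqref{consequence} is false. Hence $\cd(H)=\infty$.

Finally, let $\sigma$ be an exponential polynomial that is not a polynomial. It is an entire function of order one, since a term whose exponent $\lambda$ has maximal modulus dominates along the ray through $\overline\lambda$. A theorem of P\'olya \cite{Polya} states that if $f$ and $g$ are entire and $f\circ g$ has finite order, then $g$ is a polynomial or $f$ has order zero. Thus $\sigma\circ\sigma$ has infinite order, and it agrees with an exponential polynomial on no interval. With $k=2$ and any $b$, case (b) applies and \eqref{consequence} is again false.

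\step{(iii)} Let $k=1$ and let $b$ be a corner, so that case (a) applies. Shrink $J$ so that $\sigma$ is $C^1$ near $b+\chi(r')-\chi(r)$ for all distinct $r,r'\in J$. Put $\kappa:=\frac13|\psi'(0)|\,|\sigma'(b+)-\sigma'(b-)|>0$. The function $D_r-D_{r'}$ is defined at all but finitely many points of $\Z$, and it has a jump of size $3\kappa$ at the interior point $-\chi(r)$. Its modulus therefore exceeds $\kappa$ somewhere. Since $G(u,0,r)=0$, it follows that
\[
\max_{u\in\Z}|G(u,s,r)-G(u,s,r')|\geq\kappa s\qquad\text{for all sufficiently small }s>0.
\]
Suppose that $\cl(H)=M<\infty$, and let $L$ be given by Lemma \ref{obstructions}{\bf (ii)} for words of length three. Take any $n$ distinct points $r_i\in J$. For small $s>0$, the states $\xi(v_{r_i}s)$ have mutual distances at least $\kappa s/L$, and they all lie within $Ls$ of the common state $\xi(v_{r_i}0)$. By \eqref{packing}, $n\leq(1+2L^2/\kappa)^M$. As $n$ is arbitrary, this is a contradiction. \quad$\blacksquare$

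\medskip

Theorems \ref{polynomial} and \ref{networks} together give the following characterization. It singles out the same exceptional activations as the universal approximation theorem in \cite{LLPS}.

\begin{corollary}\label{dichotomy}
Let $\sigma:\R\to\R$ be $C^1$. All the compact echo state networks with activation $\sigma$ have finite-dimensional differentiable canonical realizations if and only if $\sigma$ is a polynomial.
\end{corollary}

\begin{remark}\label{delay}
\normalfont
The network \eqref{tanh} is \eqref{family} with $a=b=0$ and $\varepsilon=k=1$. This choice of $b$ is admissible because $\tanh$ has complex poles. For $k=1$, the filter \eqref{G} is also realized by the linear delay line on $\Z^3$ with readout $G$. Proposition \ref{embedding} therefore gives $\cl(H)\leq7$ for $\tanh$ and $\cc(H)\leq7$ for ReLU. So in neither example does the obstruction extend to the next weaker of our three regularity classes.
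\end{remark}

\section{Optimality of the dimension and regularity bounds}\label{sharp}

We now show that the number $2N+1$ in Proposition \ref{embedding} is optimal, and then that its regularity hypotheses cannot be relaxed to $C^\infty$ in part {\bf (ii)} or to a single H\"older exponent in part {\bf (i)}.

Let $K_5$ be the complete graph on five vertices. We use the solution of Menger's problem by M.~Skopenkov \cite[Theorem 1 and its topological version]{Skopenkov}, due to Ummel \cite{Ummel} for $N=2$: {\it the product $(K_5)^N$ has no topological embedding in $\R^{2N}$}.

\begin{theorem}[Dimension doubling]\label{doubling}
For every $N\geq1$ there is a polynomial system on $[-2,2]^N$ such that each $F(\cdot,z)$ is a $\frac12$-contraction in the maximum norm and $\cc(H)=\cl(H)=2N+1$.
\end{theorem}

\noindent\textbf{Proof.\ \ }By Proposition \ref{embedding}, we only need $\cc(H)\geq2N+1$. In this proof, $\|\cdot\|$ is the maximum norm or the associated operator norm.

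\step{(i) Folding a cube onto $(K_5)^N$:} Give eleven nodes $-1=t_0<\cdots<t_{10}=1$ the labels $1,2,3,4,5,1,3,5,2,4,1$, which describe an Euler circuit of $K_5$. Let $\Lambda$ be the polynomial of degree at most ten that interpolates the labels, and set
\[
P(t):=\prod_{i=0}^{10}(t-t_i),\qquad\gamma(t):=\big(P(t),\,tP(t),\,\Lambda(t)\big).
\]
Two distinct points have the same image under $\gamma$ exactly when they are nodes with the same label. Hence $\Gamma(x):=(\gamma(x_1),\ldots,\gamma(x_N))\in\R^{3N}$ maps the cube $Q:=[-1,1]^N$ onto a homeomorphic copy of $(K_5)^N$.

Fix $\varepsilon>0$ such that $\varepsilon\|\gamma\|\leq\frac14$ and $\varepsilon\|\gamma'\|\leq\frac14$ on $[-2,2]$. On $\X:=[-2,2]^N$ we consider systems of the form
\begin{equation}\label{form}
F(x,z)=p(z)+\varepsilon B(z)\Gamma(x),\qquad h(x)=P(x_1),
\end{equation}
where $B(z)$ is an $N\times3N$ matrix. If $\|p\|\leq\frac32$ and $\|B\|\leq2$ on $\Z$, then every $F(\cdot,z)$ is a $\frac12$-contraction of $\X$ into itself, and so the echo state property holds.

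\step{(ii) A continuous model:} Put $\varphi:=\varepsilon P$. Define $F^*$ of the form \eqref{form} by
\[
F^*(x,z):=
\begin{cases}
(z,\varphi(x_1),\ldots,\varphi(x_{N-1})),& z\in[-1,0],\\
p^*(z)+(\varphi(x_1),\ldots,\varphi(x_N)),& z\in[\frac12,1],
\end{cases}
\]
and interpolate its coefficients $p^*$ and $B^*$ linearly on $[0,\frac12]$. The path $p^*|_{[1/2,1]}$ is chosen below. For a word $v=(s_N,\ldots,s_1)\in[-1,0]^N$, a letter $z\in[\frac12,1]$, and any $x\in\X$, we have
\[
F^*_{vz}(x)=p^*(z)+S(v),\qquad S(v):=\big(\varphi(s_1),\varphi^{\circ2}(s_2),\ldots,\varphi^{\circ N}(s_N)\big).
\]
The iterates $\varphi^{\circ j}$ are nonconstant polynomials. Hence $S$ maps some closed box homeomorphically onto a cube $c+[-2\delta,2\delta]^N$ with $\delta>0$ and $\|c\|\leq\frac14$. Choose $p^*$ on $[\frac12,1]$ so that $p^*+c$ is a continuous path in $Q$ that passes within $\delta$ of every point of $Q$. Then $\|p^*\|\leq\frac54$ and $\|B^*\|\leq1$ on $\Z$.

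\step{(iii) A polynomial system:} Fix $z_*\in(-1,0)$ and an open interval $I\ni z_*$ on which $P$ is injective. By the Weierstrass theorem there are polynomial coefficients $p$ and $B$ so close to $p^*$ and $B^*$ that $\|p\|\leq\frac32$, $\|B\|\leq2$, and
\[
\|F_w(x)-F^*_w(x)\|\leq\delta,\qquad F(x,z_*)_1\in I,\qquad\text{for all }x\in\X,\ w\in\Z^{N+1}.
\]
By including in the approximation small multiples of distinct high powers of $z$, we also make the $3N$ entries in the first row of $B$ linearly independent polynomials.

\step{(iv) Every $y\in Q$ is reached from $x^\circ$ in $N+1$ steps:} Choose $z\in[\frac12,1]$ with $\|p^*(z)+c-y\|\leq\delta$. For $\|\eta\|\leq2\delta$, let $v(\eta)$ be the word in the box above with $S(v(\eta))=c+\eta$. Then
\[
F_{v(\eta)z}(x^\circ)=y+\eta+e(\eta),
\]
where $e$ is continuous and $\|e\|\leq2\delta$. By Brouwer's theorem $-e$ has a fixed point, and at that point the right-hand side equals $y$.

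\step{(v) The states $x$ and $x'$ are indistinguishable exactly when $\Gamma(x)=\Gamma(x')$:} The condition is sufficient because $F$ and $h$ depend on $x$ only through $\Gamma(x)$. Conversely, indistinguishability gives $P(F(x,z)_1)=P(F(x',z)_1)$ for all $z$. For $z$ near $z_*$ both arguments lie in $I$, so they coincide. Thus the first row of $B(z)$ annihilates $\Gamma(x)-\Gamma(x')$ on an interval, and linear independence gives $\Gamma(x)=\Gamma(x')$.

\medskip

Now let $K:=\{w\in\Z^{N+1}\mid F_w(x^\circ)\in Q\}$ and $\pi(w):=\Gamma(F_w(x^\circ))$. By the last two steps, $\pi$ maps $K$ onto a copy of $(K_5)^N$, and its fibers are the Nerode classes in $K$. By Lemma \ref{obstructions}{\bf (i)}, any continuous canonical realization in $\R^M$ yields an embedding of $(K_5)^N$ in $\R^M$. Hence $M\geq2N+1$. \quad$\blacksquare$

\begin{remark}
\normalfont
A linear state equation does not prevent this growth. For $N\geq2$, the filter $y_t=\langle\gamma(z_t),\gamma(z_{t-N+1})\rangle$ is realized by the delay line on $\Z^N$ with a polynomial readout. The components of $\gamma$ have different degrees, so $\gamma(\Z)$ spans $\R^3$. Hence two words $v,v'\in\Z^{N-1}$ are equivalent exactly when $\gamma(v_i)=\gamma(v'_i)$ for all $i$, and therefore $\cc(H)\geq2N-1$. The linearity of the readout in \cite[Theorem 4.6]{GO} is thus essential for dimension reduction.
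\end{remark}

In the next example, canonicalization glues short segments together into the edge graphs of cubes of arbitrarily high dimension.

\begin{theorem}[A smooth system without Lipschitz canonicalization]\label{smooth}
There is a $C^\infty$ readout for the delay line on $\Z^3$ such that $\cl(H)=\infty$.
\end{theorem}

\noindent\textbf{Proof.\ \ }For $1\leq i\leq m$ and $m\geq1$, take pairwise disjoint intervals in $(-1,0)$ of length $m^{-3}/2$. This is possible because $\sum_mm^{-2}<2$. On each of them place a rescaled copy $\theta_{m,i}$ of a fixed smooth bump function, equal to one on a subinterval $I_{m,i}$. The $C^l$ norm of $\theta_{m,i}$ is $O(m^{3l})$.

Choose a compactly supported smooth map $f_m:\R\to\R^m$ that takes every value in $\{0,1\}^m$ on each of $I_{m,1},\ldots,I_{m,m}$. Then choose $\eta_m\in(0,1]$ with $\|\eta_mf_m\|_{C^m}\leq1$. With $e_1,\ldots,e_m$ the standard basis of $\R^m$, define
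\[
G(u,s,r):=\sum_{m\geq1}2^{-\sqrt m}\sum_{i,j=1}^m\theta_{m,i}(r)\,\theta_{m,j}(u)\,\big(\eta_mf_m(r)+se_i\big)_j.
\]
For fixed $l$ and $m\geq l$, the $C^l$ norm of the $m$-th term on $\{|s|\leq2\}$ is $O(m^{3l+2}2^{-\sqrt m})$. Hence $G$ is $C^\infty$ near $\Z^3$. Let $H(\bz):=G(z_0,z_{-1},z_{-2})$.

The function $G$ vanishes if its first or its third argument is nonnegative. After a word $(r,s)$ with $s\geq0$, the present output and the output two steps later are therefore zero, and the subsequent ones do not involve $r$ or $s$. So two such words are equivalent exactly when their functions $G(\cdot,s,r)$ coincide. For $r\in I_{m,i}$ we have
\begin{equation}\label{cube}
G(\cdot,s,r)=2^{-\sqrt m}\sum_{j=1}^m\big(\eta_mf_m(r)+se_i\big)_j\,\theta_{m,j}.
\end{equation}

Suppose that $\cl(H)=M<\infty$, and take $L$ from Lemma \ref{obstructions}{\bf (ii)} for words of length two. Fix $m$. For $\omega\in\{0,1\}^m$, choose $r_{i,\omega}\in I_{m,i}$ with $f_m(r_{i,\omega})=\omega$. By \eqref{cube} and observability, the state $\xi_\omega:=\xi(r_{i,\omega},0)$ does not depend on $i$, and $\xi(r_{i,\omega},\eta_m)=\xi_{\omega+e_i}$ whenever $\omega_i=0$. Hence $|\xi_{\omega+e_i}-\xi_\omega|\leq L\eta_m$, so the $2^m$ states $\xi_\omega$ lie within $mL\eta_m$ of $\xi_0$. By \eqref{cube} again, their mutual distances are at least $2^{-\sqrt m}\eta_m/L$. Now \eqref{packing} gives
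\[
2^m\leq\big(1+2mL^22^{\sqrt m}\big)^M,
\]
which is false for large $m$. \quad$\blacksquare$

\medskip

The proof of Proposition \ref{embedding}{\bf (i)} shows that, for a compact Lipschitz system in $\R^N$, the quotient of $\X_R$ by indistinguishability has covering dimension at most $N$. In this sense the expectation in \cite{GO} is correct for Lipschitz systems. Our last example shows that it fails for H\"older systems. It uses the splitting of binary digits familiar from Lebesgue's space-filling curve, spread over many time steps.

\begin{theorem}[An infinite-dimensional quotient of a planar system]\label{holder}
For every $\alpha\in(0,1)$ there is a compact $\alpha$-H\"older system on $[0,1]^2$ such that the state space of every continuous canonical realization contains a Hilbert cube. In particular, $\cc(H)=\infty$.
\end{theorem}

\noindent\textbf{Proof.\ \ }Choose an integer $m\geq2$ with $\beta:=1-1/m>\alpha$ and an integer $p$ with $\beta^p\leq1/m$. Put $\rho:=2^{-\beta/\alpha}<\frac12$.

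\step{(i) Splitting digits:} For a binary sequence $\omega=(\omega_1,\omega_2,\ldots)$, let $D\omega$ be obtained by deleting every $m$-th entry. Let $E\omega$ be the subsequence of $\omega$ formed by the entries that are deleted in the course of $p$ applications of $D$. Among the first $k$ entries, between $\beta k$ and $\beta k+1$ survive one application, and so at most $k/m+p$ survive $p$ applications. Consequently, if $\omega$ and $\omega'$ share their first $k$ entries, then $D\omega$ and $D\omega'$ share at least $\beta k$ initial entries, and $E\omega$ and $E\omega'$ share at least $\beta k-p$.

\step{(ii) Two H\"older functions:} For $n\geq0$ define
\[
x_n(\omega):=\frac{4^{-n}}2\Big(1+\sum_i\omega_i\rho^i\Big)\in\Big[\frac{4^{-n}}2,4^{-n}\Big],\qquad \operatorname{bin}(\omega):=\sum_i\omega_i2^{-i}.
\]
On the set of all these points, put
\[
g(x_n(\omega)):=x_{n+1}(D\omega),\qquad
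f(x_n(\omega)):=\begin{cases}4^{-n}\operatorname{bin}(E\omega),&\text{if $p$ divides $n$},\\0,&\text{otherwise.}\end{cases}
\]
Suppose that $\omega$ and $\omega'$ first differ at position $k+1$. Since $\rho<\frac12$, the distance $|x_n(\omega)-x_n(\omega')|$ is comparable to $4^{-n}\rho^k$. By the first step, the corresponding increments of $g$ and $f$ are $O(4^{-n}\rho^{\beta k})$ and $O(4^{-n}2^{-\beta k})$, and both are $O((4^{-n}\rho^k)^\alpha)$. Two points at levels $n<n'$ are at distance at least $4^{-n-1}$, and the increments are then at most $4^{-n}$.

Hence $f$ and $g$ are $\alpha$-H\"older, and they have $\alpha$-H\"older extensions to $[0,1]$ \cite{McShane}. We replace $g(x)$ by $\min\{\max\{g(x),0\},x/2\}$, which does not change the prescribed values.

\step{(iii) The system:} For $(x,r)\in[0,1]^2$, let $h(x,r):=rf(x)$ and
\[
F((x,r),z):=
\begin{cases}
(z,\ \min\{1,2z\}),&z\in[0,1],\\
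(2|z|g(x),\ 0),&z\in[-\frac12,0],\\
(g(x),\ (|z|-\frac12)r),&z\in[-1,-\frac12].
\end{cases}
\]
The formulas agree at $z=0$ and $z=-\frac12$, so $F$ and $h$ are $\alpha$-H\"older. A nonnegative input determines the next state, and a negative one at least halves both coordinates. If an input has nonnegative entries arbitrarily far in the past, these determine a unique solution. Otherwise, there is a unique solution, which equals $(0,0)$ in the remote past. This proves the echo state property.

\step{(iv) The quotient:} A one-letter word $x\in[\frac12,1]$ leads to the state $(x,1)$. If $w\in[-1,-\frac12]^n$, then
\[
H(xw)=f(g^{\circ n}(x))\prod_{i=1}^n\big(|w_i|-\tfrac12\big).
\]
For any other word $w$, the value $H(xw)$ does not depend on $x$. Indeed, a nonnegative letter erases the state and, in the absence of such letters, a letter in $(-\frac12,0)$ makes $r$ zero from then on. Thus $x\sim x'$ exactly when $f(g^{\circ n}(x))=f(g^{\circ n}(x'))$ for all $n\geq0$. On the Cantor set $K$ formed by the points $x_0(\omega)$, the Nerode classes are therefore the fibers of the continuous map
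\[
\pi(x_0(\omega)):=\big(\operatorname{bin}(ED^{jp}\omega)\big)_{j\geq0}.
\]
The sequences $ED^{jp}\omega$ are read from pairwise disjoint infinite sets of positions, so $\pi$ maps $K$ onto the Hilbert cube. The proof of Lemma \ref{obstructions}{\bf (i)}, which works for any Hausdorff state space, embeds this cube in every continuous canonical realization. The Hilbert cube embeds in no $\R^M$. \quad$\blacksquare$

\begin{corollary}\label{table}
Let $N\geq3$ and $0<\alpha<1$. The largest canonical dimensions of the compact systems in $\R^N$ of each class are as follows, where every entry $\infty$ is attained by a single system.
\begin{center}\normalfont
\begin{tabular}{l|ccc}
Class of the given system & $\cc$ & $\cl$ & $\cd$\\\hline
polynomial & $2N+1$ & $2N+1$ & always finite, but unbounded\\
analytic & $2N+1$ & $2N+1$ & $\infty$\\
$C^\infty$ & $2N+1$ & $\infty$ & $\infty$\\
Lipschitz & $2N+1$ & $\infty$ & $\infty$\\
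$\alpha$-H\"older & $\infty$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
\end{corollary}

\noindent\textbf{Proof.\ \ }The classes increase down the table, and a system can be enlarged by adding coordinates that are identically zero. The entries $2N+1$ follow from Proposition \ref{embedding} and Theorem \ref{doubling}. The last column follows from Theorem \ref{polynomial}, Theorem \ref{networks}, and Remark \ref{delay}, with $k=1$ and $\sigma(s)=s^d$ or $\sigma=\tanh$. The remaining entries follow from Theorems \ref{smooth} and \ref{holder}. \quad$\blacksquare$

\section{Conclusions}\label{conclusions}

For nonlinear systems, having no redundant states and having few state variables are competing requirements. The reduction theorem in \cite{GO} can be strengthened to give continuous, Lipschitz, or rational finite-dimensional realizations for compact systems that are, respectively, Lipschitz, analytic, or polynomial. It cannot be strengthened to preserve the number of state variables, even for polynomial contractions. Nor can it be made to preserve differentiability in finite dimensions, even for four $\tanh$ neurons.

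These are worst-case results about exact realizations, and the weights in our examples are special. Several questions remain open.
\begin{itemize}
\item {\bfi The smallest examples.} We do not know whether four neurons are necessary in Theorem \ref{networks} for $\tanh$ or ReLU. The entries $2N+1$ in Corollary \ref{table} hold for all $N\geq1$, but we have not determined all the others for $N\leq2$.
\item {\bfi The cost of polynomial canonicalization.} Theorem \ref{polynomial} gives no bound on the dimension. It would be useful to know whether the exponential growth in Theorem \ref{networks}{\bf (ii)} is the worst possible.
\item {\bfi Stability.} The realizations in Section \ref{upper} have the echo state and the fading memory properties. We do not know whether they can be chosen contractive in a Euclidean norm when the given system is contractive.
\end{itemize}

\end{document}
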